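\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\nn}{\mathbf{n}}

\begin{document}

\title{A Pinsker theorem for one-sided inference on a quadratic functional in inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study tests and confidence bounds for $Q(\theta)=\sum\theta_i^2$ in a Gaussian sequence model with nondecreasing noise levels $\epsilon\sigma_i$. The signal lies in a known ellipsoid with nondecreasing weights $a_i$. We assume $\sum_{i\le n}\sigma_i^4=o(a_n^4)$ and two regularity conditions, which allow severely ill-posed problems. For testing $Q\le q$, with $q$ fixed in the interior of the range of $Q$, we find the minimax loss of power relative to the power envelope as $\epsilon\to0$, with its exact constant. We also find the exact second order accuracy of the best honest upper confidence bound at every nonzero interior signal. Both optima are taken over all procedures, and both are attained by a studentized quadratic statistic with Pinsker weights. For $\sigma_i=i^\gamma$, $a_i=i^\alpha$ and $\alpha>\gamma+1/4$, the loss of power has order $\epsilon^{(4\alpha-4\gamma-1)/(2\alpha+4\gamma+1)}$, and adaptation to $\alpha$ costs a power of $\epsilon$. Finally, the conjecture of Butucea and M\'eziani on the second order quadratic risk is true for super-smooth signals and false for smooth ones.
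\end{abstract}

\noindent{\bf Mathematics Subject Classifications:} 62G10, 62G15, 62G20, 62C20\\

\noindent{\bf Key Words:} Edgeworth expansion, inverse problem, most stringent test, Pinsker weights, power envelope, quadratic functional, second order efficiency.

\section{Introduction}

The data are
\begin{equation}\label{model}
Y_i=\theta_i+\epsilon\sigma_iZ_i,\qquad i\ge1,
\end{equation}
where the $Z_i$ are independent standard Gaussian variables, and $\epsilon$ and $0<\sigma_1\le\sigma_2\le\cdots$ are known. This is a linear operator equation in white noise, written in a singular basis of the operator. The quantity of interest is $Q(\theta)=\sum_i\theta_i^2$, and the signal belongs to
\[
\Sigma=\Big\{\theta:\ \sum_i a_i^2\theta_i^2\le L\Big\},\qquad 0<a_1\le a_2\le\cdots.
\]
Signals are called smooth if $a_i=i^\alpha$ and super-smooth if $a_i=\exp(\beta i^r)$.

For $\sigma_i=i^\gamma$, Butucea and M\'eziani \cite{BM} estimate $Q$ by a quadratic statistic with the Pinsker-type weights $(1-\kappa a_i^2)_+$. Their estimator is efficient for $\alpha>\gamma+1/4$ and for super-smooth signals. Many other weights are efficient too, so a choice between them has to be made at the second order. They bound the second order term of the quadratic risk and conjecture that their bounds are sharp. The question behind this conjecture is whether quadratic functionals obey an analogue of Pinsker's theorem \cite{Pin}: are these explicit weights exactly optimal among \emph{all} procedures?

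\bigskip

Rates of estimation are known, see Fan \cite{Fan} for direct observations and Kroll \cite{Kro} for inverse problems. Donoho and Nussbaum \cite{DN} proved asymptotic minimaxity of such weights within the class of quadratic estimators. Sharp results over all tests are known when the functional vanishes under the null hypothesis, see Ermakov \cite{Erm}, Ingster {\it et al.} \cite{ISS} and Comminges and Dalalyan \cite{CD}. For null hypotheses that allow a positive norm, Kania {\it et al.} \cite{KMWB} study separation rates in direct models. For linear functionals on convex sets, one-sided inference has exact solutions, see Donoho \cite{Don} and Armstrong and Koles\'ar \cite{AK}. This suggested the one-sided formulation used below.

The classical higher order theory of tests expands the power in integer powers of the noise level, see Pfanzagl \cite{Pf} and Bickel {\it et al.} \cite{BCZ}. Edgeworth expansions with bandwidth-dependent terms were obtained for particular semiparametric quadratic statistics by Nishiyama and Robinson \cite{NR} and Cattaneo {\it et al.} \cite{CFJM}. Second order constants of Pinsker type are known for the quadratic risk in some other problems, such as the estimation of a shift \cite{DGT}. We know of no published sharp second order bound, over all procedures, for tests or confidence bounds on $Q$ in model (\ref{model}).

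\bigskip

We answer the question positively for one-sided inference, under condition (A) below. In the polynomial case this condition reduces to $\alpha>\gamma+1/4$. It also covers the noise levels $\sigma_i=e^{i^2}$ singled out in \cite{BM}, when $a_i=e^{\beta i^2}$ with $\beta>1$.

Theorem~\ref{test} gives an asymptotically most stringent test of $Q\le q$ and its exact loss of power. Theorem~\ref{conf} gives the best accuracy of an honest upper confidence bound. This second result holds at each nonzero interior signal, so the Pinsker term cannot be avoided even at one such point. The optimal weights have the shape proposed in \cite{BM}, with a larger cut-off. Theorem~\ref{values} evaluates the constants. For smooth signals and polynomial $\sigma_i$, Theorem~\ref{adapt} shows that the threshold $\gamma+1/4$ is necessary and that adaptation has a polynomial price. Theorem~\ref{mse} decides the second order conjecture of \cite{BM} for the quadratic risk.

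Section~\ref{results} contains the procedures and the statements, and Section~\ref{proofs} the proofs. Four lemmas are proved in the Appendix. The last of them is a dimension-free expansion for studentized Gaussian quadratic forms.

\section{Inference procedure and results}\label{results}

Let $\Phi$ and $\varphi$ be the standard Gaussian distribution function and density. Fix a level $p\in(0,1/2)$ and put $z=\Phi^{-1}(1-p)$. Unless another variable is indicated, limits are taken as $\epsilon\to0$. Our condition on the two sequences is:
\begin{itemize}
\item[(A)] $\sigma_n/a_n$ is nonincreasing for large $n$, and as $n\to\infty$,
\[
\sum_{i\le n}\sigma_i^4=o(a_n^4),\qquad \sigma_{n+1}^3=o(\sigma_n^2a_n).
\]
\end{itemize}
The last relation follows from the preceding one if $\sigma_{n+1}/\sigma_n$ is bounded.

Call $\vartheta$ an interior signal if $\sum a_i^2\vartheta_i^2<L$. For a nonzero interior signal put
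\[
\tau^2=4\sum_i\sigma_i^2\vartheta_i^2,\qquad L_0=L-\sum_ia_i^2\vartheta_i^2 .
\]
Thus $\epsilon^2\tau^2$ is the efficiency bound at $\vartheta$. For $u>0$, let $\kappa>0$ be the unique solution of
\begin{equation}\label{kappa}
2u\epsilon^3\sum_ia_i^2\sigma_i^4h_i=\tau L_0,\qquad h_i=(1-\kappa a_i^2)_+,
\end{equation}
and define
\begin{equation}\label{Delta}
\Delta_\epsilon(u,\vartheta)=\frac{u\epsilon^2}{\tau^2}\sum_i\sigma_i^4\,(1-\kappa^2a_i^4)_+ .
\end{equation}
With these weights, form the statistics
\begin{gather*}
\widetilde Q=\sum_ih_i(Y_i^2-\epsilon^2\sigma_i^2),\qquad
\widehat V=\sum_ih_i^2(4\epsilon^2\sigma_i^2Y_i^2-2\epsilon^4\sigma_i^4),\\
Q^{\pm}=\widetilde Q\pm z\sqrt{\widehat V_+}
+(1+z^2)\,\epsilon^2\,\frac{\sum_ih_i^3\sigma_i^4Y_i^2}{\sum_ih_i^2\sigma_i^2Y_i^2}.
\end{gather*}
The last term is a skewness correction of the usual Cornish--Fisher kind \cite{Hall}.

\bigskip

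We begin with tests. Fix $0<q<L/a_1^2$ and let $\Sigma_0=\{\theta\in\Sigma:Q(\theta)\le q\}$. A test $\psi$, possibly randomized, has level $p$ if $E_\theta\psi\le p$ on $\Sigma_0$. The largest power of such a test at a given $\theta\in\Sigma\setminus\Sigma_0$ is
\[
\Phi(d(\theta)-z),\qquad
d(\theta)^2=\min_{\theta'\in\Sigma_0}\sum_i\frac{(\theta_i-\theta_i')^2}{\epsilon^2\sigma_i^2}.
\]
Indeed, $\Sigma_0$ is closed and convex, so the Neyman--Pearson test of the nearest null point has level $p$ on all of $\Sigma_0$. Following Wald \cite{Wald}, we measure a test by its largest loss of power:
\[
S(\psi)=\sup_{\theta\in\Sigma\setminus\Sigma_0}\big\{\Phi(d(\theta)-z)-E_\theta\psi\big\},
\qquad S_\epsilon=\inf_{\psi\text{ of level }p}S(\psi).
\]

\begin{theorem}\label{test}
Assume (A), fix $0<q<L/a_1^2$ and take $\vartheta=(\sqrt q,0,0,\ldots)$. Then $S_\epsilon\to0$ and
\[
S_\epsilon=(1+o(1))\max_{u>0}\ \varphi(u-z)\,\Delta_\epsilon(u,\vartheta).
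\]
The maximum is attained in $[z,z+1]$. Take the weights (\ref{kappa}) at a maximizer. There are numbers $s_\epsilon=o(S_\epsilon)$ such that the test
\[
\psi^*=1\{Q^->h_1q+\epsilon\tau s_\epsilon\}
\]
has level $p$ for small $\epsilon$ and satisfies $S(\psi^*)=(1+o(1))S_\epsilon$.
\end{theorem}

We turn to upper confidence bounds. A statistic $U$ is honest if $P_\theta(Q(\theta)\le U)\ge1-p$ for all $\theta\in\Sigma$.

\begin{theorem}\label{conf}
Assume (A), and fix a nonzero interior signal $\vartheta$ and $u>0$. Put $G_\epsilon=4\epsilon\tau^{-3}\sum_ih_i^3\sigma_i^4\vartheta_i^2$. Then
\begin{multline*}
\sup_{U\text{ honest}}P_\vartheta\big(U<Q(\vartheta)+u\epsilon\tau\big)\\
=\Phi(u-z)-\varphi(u-z)\big\{u^2G_\epsilon+(1+o(1))\Delta_\epsilon(u,\vartheta)\big\}.
\end{multline*}
For any fixed $0<q_0\le Q(\vartheta)$ there are numbers $s_\epsilon=o(\Delta_\epsilon(u,\vartheta))$ such that
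\[
U^*=\max(Q^++\kappa L+\epsilon\tau s_\epsilon,\ q_0)
\]
is honest for small $\epsilon$ and attains this expansion.
\end{theorem}

The supremum includes bounds designed for the signal $\vartheta$. The weights of $U^*$ depend on $(u,\vartheta)$ through the single number $\tau L_0/u$. The term $G_\epsilon$ is the skewness term that is already present in finite dimension.

From now on, $g=4\gamma+1$.

\begin{theorem}\label{values}
Condition (A) holds in the three cases below. For a fixed nonzero interior signal, the formulas hold uniformly for $u$ in compact subsets of $(0,\infty)$.
\begin{itemize}
\item[(i)] Let $\sigma_i=i^\gamma$ and $a_i=i^\alpha$, with $\gamma\ge0$ and $\alpha>\gamma+1/4$. With $\rho=2\alpha/(2\alpha+g)$,
\[
\Delta_\epsilon(u,\vartheta)\sim
\Big(\frac{4\alpha u}{4\alpha+g}\Big)^{\rho}\,
\frac{\big((2\alpha+g)L_0\big)^{1-\rho}}{g\,\tau^{1+\rho}}\;
\epsilon^{\frac{4\alpha-4\gamma-1}{2\alpha+4\gamma+1}}.
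\]
\item[(ii)] Let $\sigma_i=i^\gamma$ and $a_i=\exp(\beta i^r)$, with $\gamma\ge0$ and $\beta,r>0$. Then
\[
\Delta_\epsilon(u,\vartheta)\sim\frac{u\epsilon^2}{g\tau^2}
\Big(\frac{3\log(1/\epsilon)}{2\beta}\Big)^{g/r}.
\]
\item[(iii)] Let $\sigma_i=\exp(\gamma i^r)$ and $a_i=\exp(\beta i^r)$, with $\beta>\gamma>0$ and $r>0$. Then
\[
\Delta_\epsilon(u,\vartheta)=\epsilon^{2(\beta-\gamma)/(\beta+2\gamma)+o(1)}.
\]
\end{itemize}
\end{theorem}

In cases (i) and (ii), the constant of Theorem~\ref{test} is obtained by taking $\tau=2\sqrt q$, $L_0=L-a_1^2q$ and $u=(z+\sqrt{z^2+4\rho})/2$, with $\rho=1$ in case (ii). In case (iii), the sharp value is given by the finite sum (\ref{Delta}).

In case (i) the optimal cut-off has order $\epsilon^{-3/(2\alpha+g)}$. It exceeds the cut-off $\epsilon^{-4/(4\alpha+g)}$ of \cite{BM} by a power of $1/\epsilon$. There is also a second threshold. The optimal probability in Theorem~\ref{conf} tends to $\Phi(u-z)$ for every $\alpha>\gamma+1/4$, but it does so at the classical speed $O(\epsilon)$ if and only if $\alpha\ge4\gamma+1$.

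\begin{theorem}\label{adapt}
Let $\sigma_i=i^\gamma$ with $\gamma\ge0$, and fix $0<q<L$. Write $S(\psi,\alpha)$ and $S_\epsilon(\alpha)$ for the losses on the ellipsoid with $a_i=i^\alpha$.
\begin{itemize}
\item[(i)] If $0<\alpha\le\gamma+1/4$, then $\liminf S_\epsilon(\alpha)>0$.
\item[(ii)] Let $\gamma+1/4<\alpha<\alpha'$. Suppose that the tests $\psi_\epsilon$ have level $p$ for both ellipsoids and that $S(\psi_\epsilon,\alpha')=O(S_\epsilon(\alpha'))$. Then $\liminf\epsilon^{-\omega}S(\psi_\epsilon,\alpha)>0$, where
\[
\omega=\max\Big(\frac{6\alpha}{2\alpha'+g},\frac{8\alpha}{4\alpha+g}\Big)-1
\ <\ \frac{4\alpha-g}{2\alpha+g}.
\]
\end{itemize}
\end{theorem}

The last fraction is the exponent of $S_\epsilon(\alpha)$. So a test that is rate optimal on the smaller ellipsoid loses a power of $\epsilon$ on the larger one. For the first order quadratic risk in the direct model, the price of adaptation is only logarithmic \cite{EL}.

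\bigskip

We finish with the criterion of \cite{BM}, namely
\[
R_\epsilon=\inf_{\widehat Q}\ \sup_{\theta\in\Sigma}
\Big\{E_\theta(\widehat Q-Q(\theta))^2-4\epsilon^2\sum_i\sigma_i^2\theta_i^2\Big\}.
\]

\begin{theorem}\label{mse}
In case (ii) of Theorem~\ref{values},
\[
R_\epsilon\sim\frac{2\epsilon^4}{g}\Big(\frac{\log(1/\epsilon)}{\beta}\Big)^{g/r}.
\]
In case (i), with the constant $C(\alpha,\gamma,L)$ of \cite[Theorem 1]{BM},
\[
R_\epsilon\le\big(4^{-g/(4\alpha+g)}+o(1)\big)\,C(\alpha,\gamma,L)\,\epsilon^{16\alpha/(4\alpha+g)}.
\]
\end{theorem}

The first value is the conjectured one. The second bound is strictly smaller than the conjectured value. It only requires centring the bias, as in \cite{DN}. We do not determine the exact constant of $R_\epsilon$ for smooth signals.

\section{Proofs}\label{proofs}

The letters $c,C$ denote positive constants that do not depend on $\epsilon$. We first collect the facts used in Theorems~\ref{test} and~\ref{conf}. Assume (A) and fix $\vartheta$. All estimates are uniform for $u$ in a compact subset of $(0,\infty)$, and $\Delta=\Delta_\epsilon(u,\vartheta)$.

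\medskip\noindent{\it Normalization.} Put
\[
X_i=\frac{Y_i}{\epsilon\sigma_i},\qquad \mu_i=\frac{\theta_i}{\epsilon\sigma_i},\qquad
k_i=\frac{\epsilon\sigma_i^2}{\tau},\qquad \lambda_i=h_ik_i .
\]
We identify $\theta$ with $\mu$. Then $X=\mu+Z$, and $d$ is a distance in $\ell_2$. Define the quadratic forms
\begin{gather*}
K(\mu)=\sum k_i\mu_i^2=\frac{Q(\theta)}{\epsilon\tau},\qquad F(\mu)=\sum\lambda_i\mu_i^2,\\
B=K-F,\qquad N(\mu)=\kappa\sum a_i^2k_i\mu_i^2,
\end{gather*}
and the numbers
\[
\bar b=\frac{\kappa L}{\epsilon\tau},\qquad b=\frac{\kappa L_0}{\epsilon\tau},\qquad v=\sum\lambda_i^2 .
\]
We have $0\le B\le N$ and $\Sigma=\{N\le\bar b\}$. Equation (\ref{kappa}) reads $b=2u\sum(1-h_i)k_i\lambda_i$. Hence
\begin{equation}\label{id}
\Delta=b+uv,\qquad 2u\sum k_i\lambda_i=b+2uv.
\end{equation}
Equation (\ref{kappa}) is also the stationarity condition of the convex function $\kappa\mapsto b+uv$. So $\Delta$ is the minimum of this function.

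\medskip\noindent{\it Size of the weights.} Evaluate this function at $\delta\epsilon$, for fixed $\delta>0$. By (A) its value is $\delta L_0/\tau+o(1)$. Therefore $\Delta\to0$. It follows that $\kappa\to0$ and that $h_i\to1$ for each $i$. Thus
\begin{equation}\label{small}
\bar b+v=O(\Delta),\qquad \epsilon^2=o(v),\qquad \max_i\lambda_i=O(\Delta^{1/2}).
\end{equation}
Let $j$ be the last index with $\kappa a_j^2\le1/2$, so that $j\to\infty$. By (\ref{kappa}), $\epsilon^3a_j^2\sigma_j^4\le C$. Hence $k_{j+1}^3\le C\sigma_{j+1}^6/(a_j^2\sigma_j^4)\to0$. For $i>j$, monotonicity of $\sigma_i/a_i$ gives $k_i\le2\kappa a_i^2k_{j+1}$. For $i\le j$ we have $k_i\le k_{j+1}$. Consequently
\begin{equation}\label{kk}
\max_{i:\,h_i>0}k_i\to0,\qquad \sup_i\frac{(1-h_i)k_i}{\kappa a_i^2}\to0 .
\end{equation}

\medskip\noindent{\it Distribution of the statistics.} For $\mu\in\Sigma$ put
\[
A^2=4\sum\lambda_i^2\mu_i^2,\qquad V=A^2+2v,\qquad G=4\sum\lambda_i^3\mu_i^2 .
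\]
Uniformly on $\Sigma$,
\begin{equation}\label{unif}
V\le C,\quad A^2\ge\frac{4\sigma_1^2Q(\theta)}{\tau^2}-o(1),\quad
\sum\lambda_i^4(\mu_i^2+1)=o(\Delta),\quad G^2=o(\Delta).
\end{equation}
The first bound holds because $\sigma_i/a_i$ is bounded. The second follows from $A^2\ge4k_1(K-2B)$. For the third, note that $\sum\lambda_i^4\le v^2$ and $\sum\lambda_i^4\mu_i^2\le C\sum\lambda_i^2\sigma_i^2/a_i^2$. This last sum is $o(v)$, because $\sigma_i/a_i\to0$ and each fixed term is $O(\epsilon^2)$. The fourth bound follows from the Cauchy--Schwarz inequality.

Write $F^\pm=Q^\pm/(\epsilon\tau)$ and $F=F(\mu)$, and fix $q_0>0$. Apply Lemma~\ref{pivot} to $\lambda$ and to $-\lambda$. Uniformly in $x\in\mathbb R$ and in $\theta\in\Sigma$ with $Q(\theta)\ge q_0$,
\begin{align}
P_\theta(F^->F-x\sqrt V)&=\Phi(x-z)+GV^{-3/2}x^2\varphi(x-z)+o(\Delta),\label{low}\\
P_\theta(F^+<F+x\sqrt V)&=\Phi(x-z)-GV^{-3/2}x^2\varphi(x-z)+o(\Delta).\label{up}
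\end{align}
Let $r_\epsilon=o(\Delta)$ be a positive bound for these remainders, and set $s_\epsilon=\sqrt{r_\epsilon\Delta}$. Then $r_\epsilon=o(s_\epsilon)$ and $s_\epsilon=o(\Delta)$. Taking $x=-s_\epsilon/\sqrt V$, we get on the same set, for small $\epsilon$,
\begin{equation}\label{level}
P_\theta(F^->F+s_\epsilon)\le p,\qquad P_\theta(F^+<F-s_\epsilon)\le p .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{test}]
Here $\tau^2=4\sigma_1^2q$. Put $m=q/(\epsilon\tau)=1/(4k_1)$. The null hypothesis is $K\le m$, and $\vartheta$ corresponds to $\mu^0=(1/(2k_1),0,\ldots)$.

\smallskip\noindent{\it The saddle point.} As a function of $u$, $\Delta$ is a minimum of affine functions, and the minimizing $\kappa$ is continuous in $u$. Hence $\partial\Delta/\partial u=v$. The derivative of $\varphi(u-z)\Delta$ has the sign of $v-(u-z)\Delta$. This is positive for $u\le z$ and negative for $u\ge z+1$. Let $u\in[z,z+1]$ be a maximizer, so that $(u-z)(b+uv)=v$. Keep the corresponding $b$ and $v$ fixed. The function $y\mapsto\varphi(y-z)(b+yv)$ is log-concave and stationary at $u$. Thus
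\begin{equation}\label{saddle}
\max_{y\ge0}\varphi(y-z)(b+yv)=\varphi(u-z)\Delta .
\end{equation}

\smallskip\noindent{\it Level of $\psi^*$.} The test rejects when $F^->h_1m+s_\epsilon$, and $F\le h_1m$ on $\Sigma_0$. If $Q(\theta)\ge q/2$, use (\ref{level}) with $q_0=q/2$. If $Q(\theta)<q/2$, then $F\le m/2$. In addition $F^-\le\sum\lambda_i(X_i^2-1)+o(1)$, where the sum has mean $F$ and variance $V\le C$. Since $m\to\infty$, the rejection probability tends to zero uniformly by Chebyshev's inequality.

\smallskip\noindent{\it Power of $\psi^*$.} Let $\mu\in\Sigma\setminus\Sigma_0$, so that $A\ge1-o(1)$ by (\ref{unif}). Put $y=\min(d(\theta),\Delta^{-1/8})$. Then $\Phi(d(\theta)-z)\le\Phi(y-z)+o(\Delta)$.

The point $\mu_i'=\mu_i(1-2y\lambda_i/A)$ belongs to $\Sigma$ by (\ref{small}). Its distance from $\mu$ is $y\le d(\theta)$, so $K(\mu')\ge m$. Therefore
\[
F-Ay+Gy^2/A^2=F(\mu')\ge m-\bar b=h_1m-b .
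\]
Put $G_0=G/A^3$. Since $A/\sqrt V\ge1-v/A^2$ and $0\le G_0y\le1$,
\[
\frac{F-h_1m-s_\epsilon}{\sqrt V}\ \ge\ x:=y-G_0y^2-\frac{yv}{A^2}-\frac{b+s_\epsilon}{A}.
\]
So the power is at least the right side of (\ref{low}) at this $x$.

We have $(1+y)|x-y|\to0$ uniformly. Hence $\varphi(\cdot-z)\le2\varphi(y-z)$ between $x$ and $y$. Also $GV^{-3/2}=G_0+o(\Delta)$. Expand (\ref{low}) around $y$. The two terms $G_0y^2\varphi(y-z)$ cancel, and the Taylor remainders are $O(G_0^2+\Delta^2)=o(\Delta)$ uniformly in $y$. We obtain
\[
E_\theta\psi^*\ge\Phi(y-z)-\varphi(y-z)(b+yv)-o(\Delta).
\]
By (\ref{saddle}), $S(\psi^*)\le\varphi(u-z)\Delta+o(\Delta)$.

\smallskip\noindent{\it Lower bound.} Let $\mu_1=1/(2k_1)+u$. For any null point $\mu'$, we have $\|\mu-\mu'\|^2\ge\|\mu-\mu'\|^2+2u(K(\mu')-m)$. Minimizing the right side over each coordinate gives
\begin{equation}\label{dist}
d^2\ge\sum_i\frac{2uk_i\mu_i^2}{1+2uk_i}-2um
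=u^2+2u\sum_{i\ge2}\frac{k_i\mu_i^2}{1+2uk_i}.
\end{equation}
Fix $\delta\in(0,1)$. As in signal detection \cite{ISS}, use independent uniform signs:
\[
\mu_i=\pm\sqrt{2u(1-\delta)\lambda_i},\qquad i\ge2 .
\]
By (\ref{kappa}), these signals satisfy $\sum a_i^2\theta_i^2\le a_1^2q+O(\epsilon)+(1-\delta)L_0$. So they belong to $\Sigma\setminus\Sigma_0$ for small $\epsilon$. By (\ref{id})--(\ref{kk}) and (\ref{dist}), each of them has
\[
d\ge u+(1-\delta)(b+2uv)-o(\Delta).
\]
On the other hand, $\sum_{i\ge2}\mu_i^4\le4u^2v$. Apply Lemmas~\ref{NP} and~\ref{signs} with the null point $\mu^0$. The average power of any level $p$ test is at most
\[
\Phi(u-z)+\varphi(u-z)uv+o(\Delta).
\]
Subtracting, we get $S_\epsilon\ge(1-2\delta)\varphi(u-z)\Delta-o(\Delta)$. Let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{conf}]
Now $\mu$ denotes the normalized signal $\vartheta$. Thus $G=G_\epsilon$, $4\sum k_i^2\mu_i^2=1$ and $\bar b=N(\mu)+b$. Since $(1-h_i)/\kappa$ increases to $a_i^2$ as $\kappa\downarrow0$, we have $N(\mu)-B(\mu)=o(b)$. By (\ref{kk}),
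\begin{equation}\label{A1}
0\le1-A^2\le8\sum(1-h_i)k_i^2\mu_i^2=o(N(\mu))=o(\Delta).
\end{equation}

\smallskip\noindent{\it Attainment.} The bound $U^*$ always covers $Q(\theta)$ if $Q(\theta)\le q_0$. On the rest of $\Sigma$, honesty follows from $K\le F+\bar b$ and (\ref{level}). The event $U^*<Q(\vartheta)+u\epsilon\tau$ is
\[
F^+<K(\mu)+u-\bar b-s_\epsilon=F(\mu)+u-b+o(\Delta).
\]
As $V=1+2v+o(\Delta)$, this is the event in (\ref{up}) with $x=u-\Delta+o(\Delta)$. The stated expansion follows.

\smallskip\noindent{\it A least favourable prior.} For honest $U$, the test $1\{U<Q(\vartheta)+u\epsilon\tau\}$ has level $p$ on
\[
\mathcal H=\{\mu':\ N(\mu')\le\bar b,\ K(\mu')\ge K(\mu)+u\}.
\]
We construct a prior on $\mathcal H$ from a deterministic move and an orthogonal random perturbation. Fix $\delta\in(0,1)$ and put
\[
t=u-Gu^2-(1-\delta)(b+2uv)+\delta\Delta .
\]
Let $\bar\mu_i=\mu_i/(1-\nu\lambda_i)$, and choose $\nu=2u+o(1)$ so that $\|\bar\mu-\mu\|=t$. This is possible by continuity, (\ref{small}) and (\ref{A1}). Then $\bar\mu=\mu+t\nn$, where $\nn_i=\nu\lambda_i\bar\mu_i/t$ is a unit vector.

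Expand in $\nu\lambda_i$ and use (\ref{unif}) and (\ref{A1}):
\[
t=\frac\nu2+\frac{\nu^2G}2+o(\Delta),\qquad
F(\bar\mu)-F(\mu)=\frac\nu2+\frac{3\nu^2G}4+o(\Delta).
\]
In particular $\nu=2u+O(G+\Delta)$, and hence
\begin{equation}\label{move}
F(\bar\mu)-F(\mu)=t+Gu^2+o(\Delta).
\end{equation}
Let $\xi_i=\pm\sqrt{2u(1-\delta)\lambda_i}$, $i\ge1$, have independent uniform signs. Put
\[
w=\langle\xi,\nn\rangle,\qquad \mu'=\bar\mu+\xi-w\nn=\mu+\xi+(t-w)\nn .
\]
We claim that $\mu'\in\mathcal H$ with probability tending to one.

First, the gradient of $F$ at $\bar\mu$ is parallel to $\nn$. So $F(\mu')=F(\bar\mu)+F(\xi-w\nn)$. We have $Ew^2\le2uF(\nn)$ and $F(\nn)\le CG$. Hence $F(w\nn)=O_P(G^2)=o_P(\Delta)$. Since $F(\xi)=2(1-\delta)uv$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{Fp}
F(\mu')=F(\bar\mu)+2(1-\delta)uv+o_P(\Delta).
\end{equation}

Second, $B(\xi)=N(\xi)=(1-\delta)b$, and $B(\nn)\le N(\nn)\le CvN(\mu)=o(b)$. For both $B$ and $N$, the inner product of $\mu$ and $\xi$ equals $\kappa\sum a_i^2k_i\mu_i\xi_i$. It is centred, with variance
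\[
b^2\sum_i\frac{a_i^2\vartheta_i^2}{L_0}\cdot\frac{\kappa a_i^2k_i\xi_i^2}{b}.
\]
The second factor in the sum is at most one and tends to zero for each $i$. So the variance is $o(b^2)$ by dominated convergence. Therefore both $B(\mu')-B(\mu)$ and $N(\mu')-N(\mu)$ equal $(1-\delta)b+o_P(b)$. Together with (\ref{move}) and (\ref{Fp}), this yields
\[
K(\mu')=K(\mu)+u+\delta\Delta+o_P(\Delta),\qquad N(\mu')=\bar b-\delta b+o_P(b),
\]
and proves the claim.

\smallskip\noindent{\it The bound.} Condition on the event that both $\xi$ and $-\xi$ produce points of $\mathcal H$. This event is symmetric, and its probability tends to one. The variable $t-\langle\nn,X-\mu\rangle$ is standard Gaussian under the resulting mixture, and has law $\mathcal N(t,1)$ under $P_\vartheta$. Under both laws it is independent of the component of $X-\mu$ orthogonal to $\nn$.

The likelihood ratio $\ell$ of that component is a conditional expectation of the likelihood ratio in Lemma~\ref{signs}. By Jensen's inequality, $\|\ell-1\|_2^2\le2u^2v(1+o(1))$ and $\|\ell-1\|_3^3=o(\Delta)$. Lemma~\ref{NP} now bounds the power of the test at $\vartheta$ by
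\[
\Phi(t-z)+\varphi(u-z)uv+o(\Delta)
\le\Phi(u-z)-\varphi(u-z)\{Gu^2+(1-3\delta)\Delta\}+o(\Delta).
\]
Let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{values}]
Condition (A) is immediate in each case. In case (i), write $\kappa=W^{-2\alpha}$. Riemann sums give
\[
\sum a_i^2\sigma_i^4h_i\sim\frac{2\alpha W^{2\alpha+g}}{(2\alpha+g)(4\alpha+g)},\qquad
\sum\sigma_i^4(1-\kappa^2a_i^4)_+\sim\frac{4\alpha W^g}{g(4\alpha+g)}.
\]
By (\ref{kappa}), $W^{2\alpha+g}\sim\tau L_0(2\alpha+g)(4\alpha+g)/(4\alpha u\epsilon^3)$. Substitute this in (\ref{Delta}).

In the other cases, write $\kappa=\exp(-2\beta W^r)$. Then $h_i=0$ for $i\ge W$. For each $\delta>0$, $h_i\to1$ uniformly over $i\le(1-\delta)W$. In case (ii), taking logarithms in (\ref{kappa}) gives $2\beta W^r\sim3\log(1/\epsilon)$, and the sum in (\ref{Delta}) is equivalent to $W^g/g$. In case (iii), we get $(2\beta+4\gamma)W^r\sim3\log(1/\epsilon)$, and the logarithm of that sum is equivalent to $4\gamma W^r$.
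\end{proof}

\begin{proof}[Proof of Theorem~\ref{adapt}]
Keep the normalization of Theorem~\ref{test}. Inequality (\ref{dist}) does not use (A), and we apply it with $u=1$. The point $\mu^1=(1/(2k_1)+1,0,\ldots)$ has $d=1$, and for small $\epsilon$ it lies in each ellipsoid considered. Let $D$ be an upper bound for the loss of power at $\mu^1$ of a level $p$ test $\psi$.

Add to this signal the coordinates $\theta_i=\pm(M\epsilon\tau/n)^{1/2}$ for $n<i\le2n$, with independent uniform signs. Suppose that
\begin{equation}\label{cond}
M\le1,\qquad k_{2n}\le1,\qquad M^2\le\epsilon^2n^g,\qquad M\le c_0n^{-2\alpha}/\epsilon .
\end{equation}
For a small enough constant $c_0\le1$, these signals lie in the ellipsoid of smoothness $\alpha$. By (\ref{dist}), $d^2\ge1+2M/3$, so the envelope at each of them is at least $\Phi(1-z)+cM$. By Lemma~\ref{signs}, the likelihood ratio $\ell$ of the added block satisfies $\|\ell-1\|_2^2\le CM^2/(\epsilon^2n^g)$.

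Now add the block only with probability $\pi\in(0,1]$. The likelihood ratio becomes $1+\pi(\ell-1)$, and Lemma~\ref{NP} gives
\begin{equation}\label{cri}
S(\psi,\alpha)\ge cM-\frac{1-\pi}{\pi}D-\frac{C\pi M^2}{\epsilon^2n^g}.
\end{equation}
This is an analogue for tests of the constrained risk inequality of Brown and Low \cite{BL}.

For (i), take $\pi=1$, $n=\lceil\epsilon^{-2/g}\rceil$ and $M$ a small constant. Then (\ref{cond}) holds and $S(\psi,\alpha)\ge cM-CM^2>0$.

For (ii), put $W'=\epsilon^{-3/(2\alpha'+g)}$. By Theorems~\ref{test} and~\ref{values}, we can take $D=C_1\epsilon^2(W')^g$. For a constant $J\ge1$, let
\[
n=\big\lceil J\max(W',\epsilon^{-4/(4\alpha+g)})\big\rceil,\qquad
M=c_0n^{-2\alpha}/\epsilon\asymp\epsilon^\omega .
\]
From $g<4\alpha<4\alpha'$ we get the stated inequality for $\omega$. We also get $\omega>0$, $\epsilon^2n^g\to0$ and $D=o(M)$. So (\ref{cond}) holds, and we may choose $\pi=3D/(cM)$. The last term of (\ref{cri}) is then at most $C'MJ^{-g}$, with $C'$ independent of $J$. For large $J$ this gives $S(\psi_\epsilon,\alpha)\ge cM/3$.
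\end{proof}

\begin{proof}[Proof of Theorem~\ref{mse}]
For any finitely supported weights in $[0,1]$, the bias of $\widetilde Q$ is $-\sum(1-h_i)\theta_i^2$. Its variance is at most $4\epsilon^2\sum\sigma_i^2\theta_i^2+2\epsilon^4\sum h_i^2\sigma_i^4$.

For Pinsker weights the bias lies in $[-\kappa L,0]$. The estimator $\widetilde Q+\kappa L/2$ therefore gives
\[
R_\epsilon\le\min_\kappa\Big\{\kappa^2L^2/4+2\epsilon^4\sum\sigma_i^4(1-\kappa a_i^2)_+^2\Big\}.
\]
In the smooth case, this is asymptotically the bound of \cite{BM} with $L/2$ in place of $L$. Their constant is proportional to $L^{2g/(4\alpha+g)}$, which proves the second assertion.

In the super-smooth case, put $W=(\log(1/\epsilon)/\beta)^{1/r}$. The weights $1\{i\le W\}$ have squared bias at most $L^2\epsilon^4$ and give the upper bound.

For the lower bound, fix $\delta\in(0,1)$, and put $n=\lfloor(1-\delta)W\rfloor$ and $T_n=2\sum_{i\le n}\sigma_i^4$. For fixed $t\ge0$, take independent uniform signs in
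\[
\mu_i=\pm\big(2t\sigma_i^2/\sqrt{T_n}\big)^{1/2}\quad(i\le n),\qquad \mu_i=0\quad(i>n).
\]
Then $Q(\theta)=t\epsilon^2\sqrt{T_n}$ and $a_n^2Q(\theta)\to0$, so $\theta\in\Sigma$ for small $\epsilon$. Since $\sigma_n^4/T_n\to0$, we also have $4\epsilon^2\sum\sigma_i^2\theta_i^2=o(\epsilon^4T_n)$.

Use $\log\cosh x=x^2/2-x^4/12+O(x^6)$. Under $\theta=0$, the log-likelihood ratio of the mixture is
\[
tT_n^{-1/2}\sum_{i\le n}\sigma_i^2(Z_i^2-1)-t^2/2+o_P(1).
\]
By the central limit theorem, these experiments converge to $\{\mathcal N(t,1):t\ge0\}$, where the minimax quadratic risk for $t$ is one. The asymptotic minimax theorem \cite[Chapter 7]{LC} gives, for any estimators $\hat t$,
\[
\sup_{I}\ \liminf_{\epsilon\to0}\ \max_{t\in I}E_t(\hat t-t)^2\ge1,
\]
where $I$ runs over the finite subsets of $[0,\infty)$. Hence $R_\epsilon\ge(1-o(1))\epsilon^4T_n$. Let $\delta\to0$.
\end{proof}

\section{Appendix}

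The first lemma is a form of the principle that a small perturbation of a likelihood ratio has a quadratic effect on the power, see \cite{BCZ}.

\begin{lemma}\label{NP}
Let $X_0$ and $X'$ be independent under both $P_0$ and $P_1$. Let $X_0$ have law $\mathcal N(0,1)$ under $P_0$ and $\mathcal N(t,1)$ under $P_1$, with $t$ in a compact subset of $(0,\infty)$. Let $X'$ have law $\Pi$ under one of the two measures and $\ell\,d\Pi$ under the other, where $\ell>0$. If $E_0\psi\le p$, then, with norms taken under $\Pi$,
\[
E_1\psi-\Phi(t-z)\le\min\Big\{C\|\ell-1\|_2^2,\ \
\frac{\varphi(t-z)}{2t}\|\ell-1\|_2^2+C\|\ell-1\|_3^3\Big\}.
\]
\end{lemma}

\begin{proof}
Put $\Lambda=\exp(tX_0-t^2/2)$ and $k=\exp(tz-t^2/2)$. Then
\[
E_1\psi\le kp+E_1\psi-kE_0\psi\le kp+\int H(\ell)\,d\Pi .
\]
Here $H(x)=E_0(x\Lambda-k)_+$ if $\ell$ occurs under $P_1$, and $H(x)=E_0(\Lambda-kx)_+$ otherwise. In both cases $kp+H(1)=\Phi(t-z)$. The second derivatives are, respectively,
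\[
\frac{\varphi(t-z+t^{-1}\log x)}{tx}\qquad\text{and}\qquad\frac{k\,\varphi(z+t^{-1}\log x)}{tx}.
\]
Both are bounded on $(0,\infty)$, have bounded derivatives, and equal $\varphi(t-z)/t$ at $x=1$. Apply Taylor's formula at $1$ and use $\int(\ell-1)\,d\Pi=0$.
\end{proof}

\begin{lemma}\label{signs}
Let $\xi_i=\pm r_i$, $i\le n$, have independent uniform signs. Condition on an event of probability $\pi>0$ that is invariant under $\xi\mapsto-\xi$. Let $\ell$ be the density of $\xi+Z$ with respect to the law of the independent standard Gaussian vector $Z$. Then
\[
\|\ell-1\|_2^2\le\pi^{-2}\big(e^{\sum r_i^4/2}-1\big),\qquad
\|\ell-1\|_3^2\le\pi^{-2}\big(e^{2\sum r_i^4}-1\big).
\]
\end{lemma}

\begin{proof}
By symmetry, $\|\ell-1\|_2^2=E(\cosh\langle\xi,\xi'\rangle-1)$ for two independent conditioned copies. The integrand is nonnegative, so removing the conditioning costs at most a factor $\pi^{-2}$. The unconditioned expectation is $\prod\cosh(r_i^2)-1$, and $\cosh x\le e^{x^2/2}$.

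The Ornstein--Uhlenbeck operator with correlation $1/\sqrt2$ maps the density associated with $\sqrt2\,\xi$ to $\ell$. By Nelson's theorem \cite{Nel}, it is a contraction from $L_2$ to $L_3$. So the second bound follows from the first.
\end{proof}

\begin{lemma}\label{edge}
Let $T=\sum_{i\le n}\{f_iZ_i+\nu_i(Z_i^2-1)\}$ have variance one. Put
\[
\chi=\sum\big(\nu_if_i^2+\tfrac43\nu_i^3\big),\qquad \zeta^2=\sum\nu_i^2(f_i^2+\nu_i^2).
\]
Then, with an absolute constant $C$,
\[
\sup_x\big|P(T>-x)-\Phi(x)-\chi(x^2-1)\varphi(x)\big|\le C\zeta^2 .
\]
In particular, $P(T\in I)\le C(|I|+\zeta^2)$ for every interval $I$.
\end{lemma}

\begin{proof}
We may assume that $\eta=\max|\nu_i|>0$. Then $\eta^2\le\zeta\le\eta\le1$ and $|\chi|\le2\zeta$. The characteristic function $\phi$ of $T$ satisfies
\[
\log\phi(t)=-\sum_j\Big\{\frac12\log(1-2\mathrm{i}t\nu_j)+\mathrm{i}t\nu_j
+\frac{t^2f_j^2}{2(1-2\mathrm{i}t\nu_j)}\Big\}.
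\]
Use $|1-2\mathrm{i}t\nu_j|\ge1$ and $\log(1+x)\ge x/(1+x)$. For all real $t$ we get
\[
\Big|\log\phi(t)+\frac{t^2}2-\chi(\mathrm{i}t)^3\Big|\le C\zeta^2t^4,\qquad
|\phi(t)|\le\exp\Big(-\frac{t^2}{2(1+4\eta^2t^2)}\Big).
\]
Let $\phi_0(t)=e^{-t^2/2}(1+\chi(\mathrm{i}t)^3)$. The inequality $|e^w-1-w|\le|w|^2\max(1,|e^w|)$ gives
\[
|\phi(t)-\phi_0(t)|\le C\zeta^2(t^4+t^8)e^{-t^2/10},\qquad |t|\le1/\eta .
\]
For $|t|\ge1/\eta$, both $|\phi|$ and $|\phi_0|$ are at most $Ce^{-1/(10\eta^2)}$. Hence the integral of $|\phi-\phi_0|/|t|$ over $|t|\le\eta^{-4}$ is at most $C(\zeta^2+\eta^4)$. Esseen's smoothing inequality \cite[XVI.3]{Fel} bounds the supremum in the statement by a constant times the sum of this integral and $\eta^4$. Finally, $\eta^4\le\zeta^2$.
\end{proof}

\begin{lemma}\label{pivot}
Let $X=\mu+Z$ in $\mathbb R^n$, and let $\lambda\in\mathbb R^n$ be nonzero. Put
\begin{gather*}
F=\sum\lambda_i\mu_i^2,\quad v=\sum\lambda_i^2,\quad V=4\sum\lambda_i^2\mu_i^2+2v,\quad G=4\sum\lambda_i^3\mu_i^2,\\
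F^-=\sum\lambda_i(X_i^2-1)-z\Big(4\sum\lambda_i^2X_i^2-2v\Big)_+^{1/2}
+(1+z^2)\frac{\sum\lambda_i^3X_i^2}{\sum\lambda_i^2X_i^2},\\
\eta=\frac{\max|\lambda_i|}{\sqrt V},\qquad \zeta^2=\frac{\sum\lambda_i^4(\mu_i^2+1)}{V^2},\qquad
\mathcal E=\eta\Big(\zeta+\frac vV\Big).
\end{gather*}
Then, with $C$ depending only on $z$,
\[
\sup_x\big|P(F^->F-x\sqrt V)-\Phi(x-z)-GV^{-3/2}x^2\varphi(x-z)\big|\le C\mathcal E .
\]
\end{lemma}

\begin{proof}
Rescale $\lambda$ so that $V=1$. Then $\eta^2\le\zeta\le\eta$ and $|G|\le2\zeta$. Since $\mathcal E\ge\eta^3$, we may assume that $\eta$ is smaller than a constant depending on $z$.

\smallskip\noindent{\it Linearization.} For $j=2,3$, let $U_j=4\sum\lambda_i^j(X_i^2-\mu_i^2-1)$. Their standard deviations are at most $8\zeta$ and $8\eta\zeta$. Let $\widehat\Gamma$ be the last ratio in $F^-$, so that $|\widehat\Gamma|\le\eta$. Then
\[
\widehat\Gamma=\Gamma+\frac{U_3-\widehat\Gamma U_2}{1+2v},\qquad
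\Gamma=\frac{G+4\sum\lambda_i^3}{1+2v}=G+O(\mathcal E).
\]
Also $|(1+U_2)_+^{1/2}-1-U_2/2|\le U_2^2/2$. Let $\Xi$ be the largest of the four variables $\pm U_2/(32\zeta)$ and $\pm U_3/(32\eta\zeta)$. We obtain
\[
F^--F=T-z+(1+z^2)\Gamma+R,\qquad |R|\le C\mathcal E(1+\Xi^2),
\]
where
\[
T=\sum\{f_iZ_i+\nu_i(Z_i^2-1)\},\qquad \nu_i=\lambda_i-2z\lambda_i^2,\qquad f_i=2\nu_i\mu_i .
\]

\smallskip\noindent{\it The main term.} Direct expansion gives
\begin{gather*}
\operatorname{Var}T=1-4zG+O(\mathcal E),\qquad
\sum\big(\nu_if_i^2+\tfrac43\nu_i^3\big)=G+O(\mathcal E),\\
\sum\nu_i^2(f_i^2+\nu_i^2)\le C\zeta^2 .
\end{gather*}
Apply Lemma~\ref{edge} to $T$ divided by its standard deviation, and use $G^2\le4\mathcal E$. Uniformly in $y=x-z$,
\begin{multline*}
P\big(T>-y-(1+z^2)\Gamma\big)\\
=\Phi(y)+G\varphi(y)\{(1+z^2)+2zy+(y^2-1)\}+O(\mathcal E).
\end{multline*}
The expression in braces equals $x^2$.

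\smallskip\noindent{\it The remainder.} It remains to show that $P(|T-a|\le|R|)\le C\mathcal E$ for all real $a$. Let $H$ be one of the four variables defining $\Xi$. It has the form $\sum\{f_i'Z_i+\nu_i'(Z_i^2-1)\}$ and variance at most $1/16$. So $|\nu_i'|\le1/4$ and $Ee^H\le C$.

Under the probability measure with density $e^H/Ee^H$, the $Z_i$ are independent and Gaussian. Their variances are $w_i=(1-2\nu_i')^{-1}\in[2/3,2]$ and their means are $w_if_i'$. Up to an additive constant, $T$ again has the form in Lemma~\ref{edge}, with coefficients $\sqrt{w_i}(f_i+2\nu_iw_if_i')$ and $w_i\nu_i$. For small $\eta$, its variance lies between two positive constants, and the fourth order sum of that lemma is at most $C\zeta^2$.

Lemma~\ref{edge} therefore gives $E(e^H1\{T\in I\})\le C(|I|+\zeta^2)$ for every interval $I$. Summing over the four choices of $H$,
\[
P(T\in I,\ \Xi\ge j)\le Ce^{-j}(|I|+\zeta^2).
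\]
Split according to $j\le\Xi<j+1$ to conclude that
\[
P(|T-a|\le|R|)\le C\sum_{j\ge0}e^{-j}\big\{(j+1)^2\mathcal E+\zeta^2\big\}\le C\mathcal E .
\]
\end{proof}

\end{document}
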